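# Efficiency bounds for individual effects in non-sparse multi-index regression on high-dimensional factor-structured covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

Factor-based dimension reduction is used to search for genetic variants when the variants are numerous and correlated and their effects are small and non-sparse. Its theory concerns the coefficients of the factors, whereas the scientific target is the effect of one variant. We study this target in a $d$-index model with an unknown link of bounded Fisher information. The $p$ covariates follow a strong factor model with independent sub-Gaussian errors, $p/n\to\gamma\in(0,\infty]$ and $\log p=o(n^{1/3})$. If the indices load on the factors with full rank, an individual effect of order $n^{-1/2}$ has an asymptotically normal root-$n$ estimator, without sparsity or a linearity condition. Without the factors, the root-$n$ rate can be unattainable even for a known link. We also find the exact local minimax variance when $\gamma=\infty$ and, for normal errors, when $\gamma>2d+2$ or the likelihood is log-concave. A polynomial-time supervised estimator comes arbitrarily close to this variance without knowing the link or the covariate distribution. In these cases, extracting supervised factors improves efficiency if and only if $\gamma<\infty$.

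**Key words and phrases:** Latent factors; Non-sparse effects; Semiparametric efficiency; Sufficient dimension reduction; Approximate message passing.

## 1 Introduction

An eQTL study asks which single nucleotide polymorphisms (SNPs) affect the expression of a gene. Liu et al.[1] stressed three difficulties: the SNPs are strongly correlated, their effects are small and non-sparse, and the response may be nonlinear. Building on Fan et al.[2] and Jiang et al.[3], they extracted latent factors with the help of the response and then tested SNPs one at a time. Their theorems, however, concern the coefficients of the factors. Moreover, their model makes the response independent of the SNPs given the factors, so no SNP has an effect of its own. Two questions behind their work thus remain. How accurately can one effect be estimated when all covariates may act on the response? How much does supervision help?

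Existing results cover parts of the first question. Factor-augmented linear and single-index regressions allow individual effects but assume sparsity[4,5]. For non-sparse linear models, Bradic et al.[6] and Lu[7] studied the attainable rates. For $p$ proportional to $n$ and normal covariates, Chen et al.[8] constructed root-$n$ estimators under a known link, while Bellec[9] and Sawaya et al.[10] treated single-index models with an unknown link. These last three papers analyze particular estimators rather than the smallest possible variance. Bayes errors and message passing algorithms are also well understood for a known link, a known prior and independent covariates[11–14].

We answer both questions for a multi-index model whose covariates follow a strong factor model with independent errors. The link, the loadings, the error variances and the factor density are unknown. There are three main findings.

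First, correlation makes root-$n$ inference possible. If the indices load on the factors with full rank, the regression of the response on the factors supplies a valid score for each small individual effect, even when $p\gg n$. With independent covariates, there are known links for which no estimator has mean squared error uniformly of order $1/n$.

Second, we prove a lower bound for all estimators and construct estimators that approach it. The bounds match for sub-Gaussian errors when $p/n\to\infty$. For normal errors they also match when $\lim p/n>2d+2$, and at every positive limit of $p/n$ when the likelihood is log-concave. In these cases, knowledge of the link and of the covariate distribution has no first-order value.

Third, in the same cases, supervised factor extraction strictly reduces the variance when $p/n$ is bounded. When $p/n\to\infty$, no method improves on unsupervised factors followed by estimation of the link.

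Several ingredients are borrowed. Our iteration is generalized approximate message passing[11,13,14], here run with an estimated link and an estimated design. Its fixed-point equation has the form found in[12–14]. Cornacchia et al.[15] showed that a random shift of the covariates can make index models easy to learn, and the factors play a similar role here. Leaving the tested SNP out of a polygenic predictor is familiar from mixed-model association[16].

Section 2 introduces the model, and Section 3 gives the algorithm. Section 4 states the results, Section 5 works out two examples, and Section 6 discusses what remains open. All proofs are in the Supplementary Materials.

## 2 Model and Estimation

We observe $n$ independent copies of $(y_i,x_i)\in\mathbb R\times\mathbb R^p$, with
$$x_i=Bh_i+u_i,\qquad y_i\mid (x_i,h_i)\sim f(\cdot\mid\alpha^\top x_i).\tag{1}$$
Here $h_i\in\mathbb R^q$ is latent, $B=(b_1,\dots,b_p)^\top$, and $\mathrm{cov}(u_i)=\Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_p)$. The link $f$ is a conditional density with respect to a $\sigma$-finite measure $\nu$, and $\alpha=(\alpha_1,\dots,\alpha_p)^\top$ is $p\times d$. The link, the law of $h_i$, $d$ and $q$ do not change with $n$. The target is one row $\alpha_j$.

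Write $\beta=\lim\alpha^\top B$ and $\Sigma=\lim\alpha^\top\Lambda\alpha$. The index is approximately $\beta h_i$ plus a polygenic term with covariance $\Sigma$. The model of[1] corresponds to $\Sigma=0$, whereas we take $\Sigma\succ0$. The coefficient tested in[1] corresponds to the projection of $\alpha$ on the columns of $B$. This projection has norm $O(p^{-1/2})$, and its $j$th row need not vanish when $\alpha_j=0$.

Suppose the index can be predicted by $\omega$, with an independent error $e\sim N(0,R)$. The density and score of $y$ given $\omega$ are then
$$f_R(y\mid\omega)=Ef(y\mid\omega+e),\qquad s_R(y,\omega)=\nabla_\omega\log f_R(y\mid\omega).$$
For $0\preceq R\preceq\Sigma$, define
$$\mathcal I(R)=E\{s_R(y,\omega)s_R(y,\omega)^\top\},\qquad \omega\sim\beta h+N(0,\Sigma-R),\quad y\sim f_R(\cdot\mid\omega).\tag{2}$$
We estimate $\alpha_j$ by correlating this score with the part of covariate $j$ that the factors do not explain.

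The factors alone give $R=\Sigma$. Estimated effects of the other covariates can then be combined into $d$ supervised factors, which reduce $R$ and in turn improve the estimated effects. With $\gamma=\lim p/n$, this feedback follows the recursion
$$R_0=\Sigma,\qquad R_{t+1}=\{\Sigma^{-1}+\mathcal I(R_t)/\gamma\}^{-1}.\tag{3}$$

## 3 Implementation

### 3.1 An algorithm that updates the link and the factors alternately

Fix integers $\kappa\ge2$ and $T\ge0$. Round $y_i$ to the nearest point of $\{k/\kappa:|k|\le\kappa^2\}$. With probability $1/\kappa$, replace the result by a uniform draw from this grid. Call the outcome $\tilde y_i$.

Let $\mathcal F_\kappa$ consist of all measurable conditional probability functions $F(l\mid z)$ on the grid, $z\in\mathbb R^d$, with $F\ge\{\kappa(2\kappa^2+1)\}^{-1}$. Define $F_R$ in the same way as $f_R$. For an $n\times d$ matrix $\Omega$ with rows $\omega_i$, put
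$$\ell(F,R,\Omega)=n^{-1}\sum_i\sum_l\{1(\tilde y_i=l)-F_R(l\mid\omega_i)\}^2.$$
Let $x^{(j)}$ be the $j$th column of the design, let $X$ hold the other columns, and let $\gamma_n=p/n$.

- **Unsupervised factors.** Let $\hat H$ be $\sqrt n$ times the top $q$ left singular vectors of $X$, and let $\hat B=X^\top\hat H/n$. Choose signs so that the first row of $\hat B$ is nonnegative. Let the diagonal matrix $\hat\Lambda$ hold the column mean squares of $X-\hat H\hat B^\top$. Set
$$\hat L=\hat\Lambda^{-1}\hat B(\hat B^\top\hat\Lambda^{-1}\hat B)^{-1},\qquad \hat W=X\hat L,\qquad \hat G=(I-\hat P)X\hat\Lambda^{-1/2},$$
where $\hat P$ projects on the columns of $\hat W$.

- **Initial link.** Let $(\hat\beta,\hat F)$ minimize $\ell(F,I/\kappa,\hat W\tilde\beta^\top)$ over $F\in\mathcal F_\kappa$ and $\tilde\beta=(I_d,*)$ with $\|\tilde\beta\|\le\kappa$. Let $\hat\Phi_0$ have rows $\nabla\log\hat F_{I/\kappa}(\tilde y_i\mid\hat\beta\hat w_i)$. At every stage write $\hat J_t=\hat\Phi_t^\top\hat\Phi_t/n$.

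- **Supervised factors.** Set $\hat M_0=0$ and
$$\hat\Sigma=\hat J_0^{-1}(n^{-2}\hat\Phi_0^\top\hat G\hat G^\top\hat\Phi_0-\gamma_n\hat J_0)\hat J_0^{-1}.$$
For $t=0,\dots,T-1$, compute $\hat R_{t+1}=(\hat\Sigma^{-1}+\hat J_t/\gamma_n)^{-1}$ and
$$\hat M_{t+1}=(\hat G^\top\hat\Phi_t/n+\hat M_t\hat J_t)\hat R_{t+1}/\gamma_n,\qquad 
\hat\Omega_{t+1}=\hat W\hat\beta^\top+\hat G\hat M_{t+1}-\hat\Phi_t\hat R_{t+1}.\tag{4}$$
Then let $\hat F$ minimize $\ell(F,\hat R_{t+1},\hat\Omega_{t+1})$, and let $\hat\Phi_{t+1}$ have rows $\nabla\log\hat F_{\hat R_{t+1}}(\tilde y_i\mid\hat\omega_{t+1,i})$.

- **Individual effect.** With $r=(I-\hat P)x^{(j)}$ and $\hat\lambda_j=r^\top r/n$, return
$$\hat\alpha_j=(n\hat\lambda_j\hat J_T)^{-1}\hat\Phi_T^\top r.$$

To test $\alpha_j=0$, use $S_j=\|\Pi_jr\|^2/\hat\lambda_j$, where $\Pi_j$ projects on the columns of $(I-\hat P)\hat\Phi_T$. If a required step is undefined, set $\hat\alpha_j=0$ and $S_j=0$.

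### 3.2 Tuning and computation

Theorem 1 gives valid inference for each sufficiently large fixed $\kappa$. Increasing $\kappa$ and $T$ brings the variance toward its limit.

The minimizations need only be accurate to $o(1)$. It suffices to put $\tilde\beta$ on a grid of vanishing mesh and to take $F$ piecewise constant on shrinking cubes that exhaust $\mathbb R^d$, using at most $n$ grid points and $n$ cells. Each grid point gives a convex quadratic program. The algorithm therefore takes polynomial time for fixed $d,q,\kappa,T$.

**Remark 1.** The factor update in[1] adds a multiple of a subject's own score to that subject's factor. Update (4) subtracts such a multiple. This cancels the influence of $y_i$ on its own predicted index.

## 4 Theoretical Properties

Throughout, $C$ denotes a constant and $\|\cdot\|$ the Euclidean or operator norm. We use the following conditions.

**(C1)** The factor $h_i$ has a Lebesgue density, mean zero, covariance $I_q$ and finite fourth moments. The errors $u_{ik}$ are centered, uniformly sub-Gaussian, mutually independent and independent of the factors, with $C^{-1}\le\lambda_k\le C$.

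**(C2)** We have $p/n\to\gamma\in(0,\infty]$, $\log p=o(n^{1/3})$ and $\|b_k\|\le C$. The matrix $B^\top B/p$ is diagonal, and its limit has positive, strictly decreasing diagonal entries. The entries of $b_1$ are at least $C^{-1}$.

**(C3)** The map $z\mapsto\sqrt{f(\cdot\mid z)}$ is continuously differentiable into $L^2(\nu)$, with bounded derivative. There is no $a\ne0$ such that $f(\cdot\mid z+ta)=f(\cdot\mid z)$ for all $z,t$.

**(C4)** We have $\alpha^\top B\to\beta$, $\alpha^\top\Lambda\alpha\to\Sigma\succ0$ and $\max_k\|\alpha_k\|\to0$.

**(C5)** The first $d$ columns of $\beta$ form $I_d$.

Condition (C1) imposes no smoothness or linearity condition on the factors. In (C2), covariate 1 serves to fix the signs of the factors. Condition (C3) bounds the Fisher information and says that all $d$ indices are needed. Its first part holds for logistic and probit models. It also holds for $y=m(z)+\epsilon$ with normal $\epsilon$ and any $m$ having a bounded continuous gradient. Condition (C5) is the normalization used in[1]; in particular, it requires $\beta$ to have rank $d$.

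**Proposition 1.** *Assume (C1) and (C3), and let $\Sigma\succ0$.*

*(a) Recursion (3) has a smallest fixed point $R_-$ and a largest fixed point $R_+$, and $R_t\downarrow R_+$. Both equal $\Sigma$ when $\gamma=\infty$.*

*(b) If $\gamma>2d+2$, or if $f(y\mid\cdot)$ is log-concave for every $y$, then $R_-=R_+$.*

*(c) If $0\prec R\prec R'\preceq\Sigma$, then $\mathcal I(R)\succ\mathcal I(R')$. Under (C5), $\mathcal I(\Sigma)\succ0$.*

**Theorem 1.** *Assume (C1)–(C5), and let $j=j_n\ge2$ satisfy $\sqrt n\alpha_j=O(1)$. Suppose that $T=0$, or that $\gamma<\infty$ and the errors are normal. For every sufficiently large fixed $\kappa$, there is a matrix $J_{\kappa,T}\succ0$ such that*
$$\sqrt{n\lambda_j}\,(\hat\alpha_j-\alpha_j)\xrightarrow{d}N(0,J_{\kappa,T}^{-1}),\qquad \hat J_T\xrightarrow{p}J_{\kappa,T},\qquad \hat\lambda_j/\lambda_j\xrightarrow{p}1.$$
*Moreover, $J_{\kappa,T}\to\mathcal I(R_T)$ as $\kappa\to\infty$.*

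For the lower bound, fix $\beta$, $\Sigma\succ0$ and $a\in\mathbb R^d$. Define
$$\mathcal A_n(\tau)=\Big\{\alpha:\ \alpha^\top B=\beta,\ \ \|\alpha^\top\Lambda\alpha-\Sigma\|+\max_k\|\alpha_k\|\le n^{-1/4},\ \ \sqrt{n\lambda_j}\|\alpha_j\|\le\tau\Big\},$$
$$\mathcal R_n(\tau)=\inf_{\tilde\alpha_j}\ \sup_{\alpha\in\mathcal A_n(\tau)}n\lambda_jE\{a^\top(\tilde\alpha_j-\alpha_j)\}^2 .$$
The infimum is over all estimators, including those that know $f$, $\beta$, $\Sigma$ and the covariate distribution.

**Theorem 2.** *Assume (C1)–(C3), with normal errors if $\gamma<\infty$. The case $q=0$ is allowed. Then*
$$\lim_{\tau\to\infty}\liminf_{n\to\infty}\mathcal R_n(\tau)\ \ge\ \lim_{\delta\downarrow0}a^\top\{\mathcal I(R_-)+\delta I\}^{-1}a .$$

Together these results give the efficiency bound.

**Theorem 3.** *Assume (C1)–(C3) and (C5), and let $j\ge2$. Suppose one of the following holds:*

*(i) $\gamma=\infty$;*

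*(ii) the errors are normal and $\gamma>2d+2$;*

*(iii) the errors are normal and $f(y\mid\cdot)$ is log-concave for every $y$.*

*Let $R_*$ be the unique fixed point of (3). Then*
$$\lim_{\tau\to\infty}\liminf_{n\to\infty}\mathcal R_n(\tau)=\lim_{\tau\to\infty}\limsup_{n\to\infty}\mathcal R_n(\tau)=a^\top\mathcal I(R_*)^{-1}a .$$
*The asymptotic covariance in Theorem 1 is arbitrarily close to $\mathcal I(R_*)^{-1}$ for suitable fixed $\kappa$ and $T$, with $T=0$ when $\gamma=\infty$.*

**Remark 2.** When $\gamma<\infty$, Proposition 1 gives $R_*\preceq R_1\prec\Sigma$ and hence $\mathcal I(R_*)\succ\mathcal I(\Sigma)$. The supervised steps then improve on $T=0$ in every direction $a$. When $\gamma=\infty$, the choice $T=0$ already approaches the bound.

Finally, a Bonferroni correction is valid when $p$ is much larger than $n$.

**Theorem 4.** *Assume (C1) and (C2), normal errors and $p/(n\log p)\to\infty$. Fix $a_0\in(0,1)$, and reject $\alpha_j=0$ when $S_j$ exceeds the $1-a_0/p$ quantile of $\chi^2_d$. For any $f$ and $\alpha$, the probability of at least one false rejection is at most $a_0+o(1)$.*

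## 5 Examples

### 5.1 The gain from supervision

Let $d=1$ and $f(\cdot\mid z)=N(z,\sigma^2)$, with normal errors $u_i$. Then $\mathcal I(R)=(\sigma^2+R)^{-1}$. If $\Sigma=\sigma^2=\gamma=1$, the fixed point solves $R^2+R=1$. The minimax variance is $(1+\sqrt5)/2\approx1.62$, compared with $2$ for unsupervised factors. The estimator approaches the smaller value without being told that the model is linear.

### 5.2 The need for correlation

Let $d=\Sigma=1$ and $\gamma>4$, with normal errors. Take a binary response with
$$P(y=1\mid z)=\tfrac12+\tfrac18\big(\sin z-\tfrac12e^{3/2}\sin2z\big).$$
The derivative of this function has mean zero under $N(0,1)$. For independent covariates, or more generally when $\beta=0$, it follows that $\mathcal I(1)=0$. Thus $R=1$ is the unique fixed point, and the lower bound in Theorem 2 is infinite although the link is known.

Now add one factor with $\beta=1$, under (C1) and (C2). Theorem 3 gives a finite minimax variance, which can be approached with the link unknown.

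## 6 Discussion

The regression of the response on the factors, which is the object estimated in[1–3], remains useful when the covariates have effects of their own. Its score is efficient for each small individual effect when $p\gg n$. When $p$ is proportional to $n$, it is the starting point of an iteration that approaches the efficiency bound in the cases of Theorem 3.

Some cases remain open. If (3) has several fixed points, our results for normal errors only place the minimax variance between $a^\top\mathcal I(R_-)^{-1}a$ and $a^\top\mathcal I(R_+)^{-1}a$. In related models, multiple fixed points are associated with conjectured computational barriers[12]. We have not proved efficiency for non-normal errors when $\gamma<\infty$, or for a data-driven choice of $\kappa$ and $T$. The results are asymptotic, and we report no numerical study. Finally, like the factor model in[1], model (1) idealizes genotypes, which are discrete and locally dependent.

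## References

[1] Liu W, Lin H, Liu L, Ma Y, Wei Y, Li Y. Supervised structural learning of semiparametric regression on high-dimensional correlated covariates with applications to eQTL studies. *Statistics in Medicine.* 2023.

[2] Fan J, Xue L, Yao J. Sufficient forecasting using factor models. *Journal of Econometrics.* 2017.

[3] Jiang F, Ma Y, Wei Y. Sufficient direction factor model and its application to gene expression quantitative trait loci discovery. *Biometrika.* 2019.

[4] Fan J, Lou Z, Yu M. Are latent factor regression and sparse regression adequate? *Journal of the American Statistical Association.* 2024.

[5] Shi Y, Hao M, Tang Y, Lian H, Guo X. High-dimensional inference for single-index model with latent factors. arXiv:2501.02489.

[6] Bradic J, Fan J, Zhu Y. Testability of high-dimensional linear models with nonsparse structures. *Annals of Statistics.* 2022.

[7] Lu J. Optimal linear functional estimation for proportionally high-dimensional linear models. arXiv:2610.06875.

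[8] Chen X, Liu L, Mukherjee R. Method-of-moments inference for GLMs and doubly robust functionals under proportional asymptotics. arXiv:2408.06103.

[9] Bellec PC. Observable adjustments in single-index models for regularized M-estimators with bounded p/n. *Annals of Statistics.* 2025.

[10] Sawaya K, Uematsu Y, Imaizumi M. High-dimensional single-index models: link estimation and marginal inference. arXiv:2404.17812.

[11] Rangan S. Generalized approximate message passing for estimation with random linear mixing. *IEEE ISIT.* 2011.

[12] Barbier J, Krzakala F, Macris N, Miolane L, Zdeborová L. Optimal errors and phase transitions in high-dimensional generalized linear models. *PNAS.* 2019.

[13] Aubin B, Maillard A, Barbier J, Krzakala F, Macris N, Zdeborová L. The committee machine: computational to statistical gaps in learning a two-layers neural network. *NeurIPS.* 2018.

[14] Troiani E, Dandi Y, Defilippis L, Zdeborová L, Loureiro B, Krzakala F. Fundamental computational limits of weak learnability in high-dimensional multi-index models. arXiv:2405.15480.

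[15] Cornacchia E, Mikulincer D, Mossel E. Low-dimensional functions are efficiently learnable under randomly biased distributions. *COLT.* 2025.

[16] Yang J, Zaitlen NA, Goddard ME, Visscher PM, Price AL. Advantages and pitfalls in the application of mixed-model association methods. *Nature Genetics.* 2014.

[17] Vershynin R. *High-Dimensional Probability.* Cambridge University Press; 2018.

[18] Bolthausen E. An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Communications in Mathematical Physics.* 2014.

[19] Bayati M, Montanari A. The dynamics of message passing on dense graphs, with applications to compressed sensing. *IEEE Transactions on Information Theory.* 2011.

[20] Van Trees HL. *Detection, Estimation, and Modulation Theory, Part I.* Wiley; 1968.

[21] Talagrand M. *Mean Field Models for Spin Glasses, Volume I.* Springer; 2011.

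[22] El Alaoui A, Montanari A. An information-theoretic view of stochastic localization. *IEEE Transactions on Information Theory.* 2022.

[23] Diaconis P, Freedman D. Asymptotics of graphical projection pursuit. *Annals of Statistics.* 1984.

# Supplementary Materials

## A. The information function

By (C3), the maps $z\mapsto f(\cdot\mid z)$ and $z\mapsto\nabla f(\cdot\mid z)$ are bounded and continuous into $L^1(\nu)$. Also $\int\nabla f\,d\nu=0$ and $\int\|\nabla f\|^2/f\,d\nu\le C$. The last bound passes to mixtures by Cauchy–Schwarz.

We will use the following continuity fact. Suppose $(F_n,A_n,A_n^*)\to(F,A,A^*)$ in $L^1(\nu)$, where the $F_n$ are probability densities. Then $(A_n/F_n,A_n^*/F_n)$ under $F_n$ converges in law to $(A/F,A^*/F)$ under $F$. If the first ratio is bounded in $L^2(F_n)$ and the second in $L^4(F_n)$, their product is uniformly integrable. Therefore
$$\int A_nA_n^{*\top}/F_n\,d\nu\to\int AA^{*\top}/F\,d\nu.\tag{S1}$$

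For $R\succ0$, Gaussian integration by parts gives $s_R=R^{-1}E(e\mid y,\omega)$. By (S1), the Fisher information $\iota_R(\omega)$ of $f_R(\cdot\mid\omega)$ is bounded and jointly continuous in $R\succ0$ and $\omega$. Hence $\mathcal I$ is continuous on $R\succ0$. For almost every $y$, the Gaussian convolution $f_R(y\mid\cdot)$ is real analytic and is either positive or identically zero.

### Proof of Proposition 1

**(a)** Let $R\preceq R'$, and split the prediction error as $\zeta+e$, with independent $\zeta\sim N(0,R'-R)$ and $e\sim N(0,R)$. Then
$$s_{R'}(y,\omega)=E\{s_R(y,\omega+\zeta)\mid y,\omega\}.\tag{S2}$$
It follows that $\mathcal I(R')\preceq\mathcal I(R)\preceq CI$. For some $c_0>0$, the map in (3) takes values in $\{c_0I\preceq R\preceq\Sigma\}$, where it is continuous and order preserving. Its iterates from $\Sigma$ decrease, and its iterates from $c_0I$ increase. Their limits are fixed points that enclose all others.

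**(b)** Fix $0\prec R\preceq\Sigma$ and put $\mathcal L=\frac12\mathrm{tr}(R\nabla^2)$. For $0<v\le1$, the function $F=f_{vR}(y\mid\omega)$ solves $\partial_vF=\mathcal LF$. Direct differentiation gives
$$(\partial_v-\mathcal L)\{(a^\top\nabla F)^2/F\}=-F\,\|R^{1/2}(\nabla^2\log F)a\|^2 .$$
Integrate over $y$ and over $\omega\sim\beta h+N(0,\Sigma-vR)$. The left side becomes $\frac d{dv}a^\top\mathcal I(vR)a$. Differentiation under the integral is valid because each ratio $\partial^kF/F$ is a conditional expectation of a Hermite polynomial. Its moments are therefore bounded uniformly in $\omega$.

Put $v=1/c$ and $e=(R/c)^{1/2}\xi$, where $\xi\sim N(0,I_d)$. With $K=\mathrm{cov}(\xi\mid y,\omega)$, we have $\nabla^2\log F=-cR^{-1/2}(I-K)R^{-1/2}$. Thus
$$\mathcal I(R/c)=cR^{-1/2}E(I-K)R^{-1/2},\qquad \frac d{dc}\mathcal I(R/c)=R^{-1/2}E\{(I-K)^2\}R^{-1/2}.\tag{S3}$$

Let $c\ge1$ be the least number with $R_-^{-1}\preceq cR_+^{-1}$, and suppose $c>1$. Monotonicity gives $\mathcal I(R_-)\preceq\mathcal I(R_+/c)$.

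For any unit vector $a$, Cauchy–Schwarz and Jensen's inequality give
$$E\,a^\top K^2a\le E\{(a^\top Ka)\,\mathrm{tr}K\}\le\{E(a^\top\xi)^4E\|\xi\|^4\}^{1/2}=\{3d(d+2)\}^{1/2}\le2d+1.$$
Since $(I-K)^2\preceq I+K^2$, integrating (S3) with $R=R_+$ yields
$$R_-^{-1}-R_+^{-1}=\{\mathcal I(R_-)-\mathcal I(R_+)\}/\gamma\preceq(2d+2)\gamma^{-1}(c-1)R_+^{-1}.$$
If $\gamma>2d+2$, this contradicts the choice of $c$.

If $f$ is log-concave in $z$, so is its Gaussian convolution. Then $0\preceq K\preceq I$, so $(I-K)^2\preceq I-K$. By (S3), $\mathcal I(R/c)/c$ is nonincreasing in $c$. Hence
$$R_-^{-1}\preceq\Sigma^{-1}+c\,\mathcal I(R_+)/\gamma\prec cR_+^{-1},$$
again a contradiction. In both cases $c=1$, so $R_-=R_+$.

**(c)** We first note that
$$a^\top\nabla f_R\equiv0\ \text{ for some }R\succ0\quad\Longrightarrow\quad a=0.\tag{S4}$$
Indeed, for each Borel set $A$, the bounded continuous function $a^\top\nabla\int_Af\,d\nu$ then has zero Gaussian convolution. It must vanish, and (C3) gives $a=0$.

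Suppose $a^\top\{\mathcal I(R)-\mathcal I(R')\}a=0$ with $0\prec R\prec R'$. By (S2), $a^\top s_R(y,\cdot)$ equals a constant $c(y)$ for almost every $y$. Thus $f_R(y\mid\omega+ta)=e^{tc(y)}f_R(y\mid\omega)$. Both sides integrate to one for all $t$, so $c(y)=0$, and (S4) gives $a=0$.

Under (C5), $\beta h$ has a density. If $a^\top\mathcal I(\Sigma)a=0$, then for almost every $y$ the analytic function $a^\top\nabla f_\Sigma(y\mid\cdot)$ vanishes on a set of positive measure. It vanishes everywhere, and again $a=0$. ∎

**Lemma 1.** *Let $\mathcal I^\kappa$ be (2) computed from the link $f^\kappa$ of $\tilde y$. If $R^\kappa\preceq\Sigma$ and $R^\kappa\to R\succ0$ as $\kappa\to\infty$, then $\mathcal I^\kappa(R^\kappa)\to\mathcal I(R)$.*

*Proof.* Since $\tilde y$ is a randomized function of $y$, we have $\mathcal I^\kappa(R^\kappa)\preceq\mathcal I(R^\kappa)\to\mathcal I(R)$. Conversely, $(\tilde y,\omega,e)$ under $R^\kappa$ converges in law to $(y,\omega,e)$ under $R$. For bounded continuous $\phi$,
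$$a^\top\mathcal I^\kappa(R^\kappa)a\ \ge\ E\{2\phi(\tilde y,\omega)a^\top(R^\kappa)^{-1}e-\phi(\tilde y,\omega)^2\}\ \to\ E(2\phi\,a^\top s_R-\phi^2).$$
The supremum of the right side over $\phi$ is $a^\top\mathcal I(R)a$. ∎

## B. Proof of Theorem 1

Take $\kappa$ large enough that $\Sigma\succeq I/\kappa$, $\|\beta\|\le\kappa$ and $\mathcal I^\kappa(\Sigma)\succ0$. Then $f^\kappa$ satisfies (C3). In this section, $f$, $s_R$ and $R_t$ refer to $f^\kappa$, and $J_t=J_{\kappa,t}=\mathcal I^\kappa(R_t)$. Lemma 1 and induction on $t$ prove the last assertion of the theorem. Each $s_{R_t}(l,\cdot)$ is bounded and Lipschitz, because $f$ is bounded below.

We first assume $\alpha_j=0$ and delete coordinate $j$ from $x_i,u_i,B,\Lambda,\alpha$. Capital letters such as $H,U,W,G$ denote the matrices with rows $h_i,u_i,w_i,g_i$.

### B.1 Removing the factors

Let $L=\Lambda^{-1}B(B^\top\Lambda^{-1}B)^{-1}$, and let $Q$ project on the orthogonal complement of the columns of $\Lambda^{-1/2}B$. Put
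$$w_i=L^\top x_i=h_i+L^\top u_i,\qquad g_i=Q\Lambda^{-1/2}u_i,\qquad \Theta=Q\Lambda^{1/2}\alpha .$$
Then
$$X=WB^\top+G\Lambda^{1/2},\qquad G\Lambda^{1/2}L=0,\qquad \alpha^\top x_i=\alpha^\top Bw_i+\Theta^\top g_i.\tag{S5}$$
The rows of $L$ are $O(1/p)$, so $\|\Theta-\Lambda^{1/2}\alpha\|=O(p^{-1/2})$ and $\Theta^\top\Theta\to\Sigma$. For normal errors, $G$ is a standard Gaussian matrix on the range of $Q$, independent of $(H,W)$.

Write $P_A$ for the projection on the columns of $A$, and put $\delta_n=(\log p/n)^{1/2}$.

**Lemma 2.** *Uniformly in the deleted coordinate, $\|(I-\hat P)W\|=O_p(\delta_n)$. For $j\ge2$, $\|\hat W-W\|=o_p(\sqrt n)$. If $\gamma<\infty$, then $\|\hat G-(I-P_W)G\|=o_p(\sqrt n)$.*

*Proof.* We have $H^\top H/n=I+O_p(n^{-1/2})$ and $\|U\|=O_p(\sqrt n+\sqrt p)=O_p(\sqrt p)$; see[17]. The singular values of $HB^\top/\sqrt{np}$ are separated by (C2). Wedin's perturbation bound therefore gives $\|\hat H-H\|=O_p(1)$, up to column signs.

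Sub-Gaussian and Bernstein bounds give, for the columns $u^{(k)}$ of $U$,
$$\max_k\big\{\|H^\top u^{(k)}\|/n+\big|\,\|u^{(k)}\|^2/n-\lambda_k\big|\big\}=O_p(\delta_n).$$
Hence $\max_k(\|\hat b_k-b_k\|+|\hat\lambda_k-\lambda_k|)=O_p(\delta_n)$, and $\|\hat L-L\|=O_p(\delta_n/\sqrt p)$. These bounds hold simultaneously over $j$, since deleting a column cannot increase $\|U\|$ and changes $B^\top B/p$ by $O(1/p)$. The signs are correct with probability tending to one when $j\ge2$, and they never affect $\hat P$.

By (S5),
$$\hat W=WB^\top\hat L+G\Lambda^{1/2}(\hat L-L).$$
Here $B^\top\hat L=I+O_p(\delta_n)$, and the last term has norm $O_p(\delta_n)$. This proves the first two claims and shows that $\|\hat P-P_W\|=o_p(1)$. Substituting (S5) into the definition of $\hat G$ proves the third. ∎

### B.2 The iteration with known parameters

Define $M_t$ and $\Omega_t$ by (4), using $W,G,\beta,R_t,J_t,\gamma$ in place of their estimates. Start from $M_0=0$ and $\Omega_0=W\beta^\top$, and let $\Phi_t$ have rows $s_{R_t}(\tilde y_i,\omega_{t,i})$. Quantities with index $-1$ are zero. When $\gamma<\infty$, Proposition 1(c) and induction give $R_{t+1}\prec R_t$ and $\Delta J_t:=J_t-J_{t-1}\succ0$.

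We next define the limiting variables. Pass to a subsequence on which $p(B^\top\Lambda^{-1}B)^{-1}$ converges, and let $\eta$ be centered normal with the limiting covariance. Take $h$, $\eta$, $e_0\sim N(0,\Sigma)$ and $\zeta_r\sim N(0,\gamma\Delta J_r)$ independent, and draw $l\sim f(\cdot\mid\beta h+e_0)$. Set $m_0=0$ and
$$m_{t+1}=R_{t+1}\Big(J_te_0+\sum_{r\le t}\zeta_r\Big)\Big/\gamma,\qquad e_t=e_0-m_t,\qquad\omega_t=\beta h+m_t,\qquad\phi_t=s_{R_t}(l,\omega_t).$$
For $T=0$, no $\zeta_r$ is needed.

The vector $m_{t+1}$ is the conditional mean of $e_0$ given $\{\Delta J_re_0+\zeta_r:r\le t\}$. Thus $(m_t)$ is a Gaussian martingale, and $e_t\sim N(0,R_t)$ is independent of $(h,m_1,\dots,m_t)$. In particular, $\phi_t$ has conditional mean zero given these variables. Given these variables and $l$, it is the conditional mean of both $R_t^{-1}e_t$ and $s_0(l,\beta h+e_0)$. Consequently
$$E\phi_th^\top=0,\qquad E\phi_r\phi_t^\top=J_{r\wedge t},\qquad E\phi_ts_0^\top=J_t,\qquad Ee_r\phi_t^\top=R_{r\vee t}J_t.\tag{S6}$$
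For $r>t$, the last identity uses $E(e_r\mid e_t,l,h,m_1,\dots,m_t)=R_rR_t^{-1}e_t$.

We say that the rows of a matrix *converge* if their empirical law converges in probability in Wasserstein-2 distance. Put $E_t=\Theta-M_t$ and $N_t=G^\top\Phi_t/n-E_tJ_t$.

**Lemma 3.** *Statement $(a_0)$ below holds for sub-Gaussian errors and every $\gamma$. For normal errors and $\gamma<\infty$, both statements hold for every $t$.*

*$(a_t)$ The rows of $(W,\sqrt p(W-H),G\Theta,\tilde y,\Omega_0,\dots,\Omega_t)$ converge to $(h,\eta,e_0,l,\omega_0,\dots,\omega_t)$.*

*$(b_t)$ For $r,s\le t$, $\Theta^\top N_r\to0$ and $N_r^\top N_s\to\gamma J_{r\wedge s}$ in probability.*

*Proof.* In $(a_0)$ the rows are independent and identically distributed. The vectors $\sqrt pL^\top u_i$ and $\Theta^\top g_i$ are uncorrelated sums of independent terms with uniformly small coefficients. Lindeberg's theorem, convergence of second moments and the law of large numbers prove $(a_0)$.

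For the induction we use Gaussian conditioning[18,19]. Suppose products $G\mathcal U$ and $G^\top\mathcal V$ have been revealed successively, each multiplier depending only on earlier products and on variables independent of $G$. Given this history, $(I-P_{\mathcal V})G(I-P_{\mathcal U})$ has the law of $(I-P_{\mathcal V})\tilde G(I-P_{\mathcal U})$, where $\tilde G$ is an independent copy of $G$. The first product is $G\Theta$. Together with $W$ and independent noise, it determines $\tilde y$.

By (3) and (4),
$$M_{r+1}=(\Theta J_r+N_r)R_{r+1}/\gamma,\qquad E_{r+1}=(\Theta\Sigma^{-1}-N_r/\gamma)R_{r+1}.\tag{S7}$$
Assume $(a_t)$ and $(b_{t-1})$. Then $E_r^\top E_s\to R_{r\vee s}$ for $r,s\le t$. Put
$$\mathcal U=(E_0,\dots,E_t),\qquad\mathcal V=(\Phi_0,\dots,\Phi_{t-1}),\qquad D=\Phi_t-\Phi_{t-1}.$$
The limits of $\mathcal U^\top\mathcal U$ and $\mathcal V^\top\mathcal V/n$ are nonsingular, by the strict monotonicity of $R_r$ and $J_r$.

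*Proof of $(b_t)$.* The rows of $GE_r$ converge to $e_r-R_r\phi_{r-1}$. Hence (S6) gives, for $r\le t$,
$$E_r^\top G^\top D/n\to R_tJ_t-R_{r\vee(t-1)}J_{t-1}.$$
This is also the limit of $E_r^\top(E_tJ_t-E_{t-1}J_{t-1})$. Therefore
$$P_{\mathcal U}G^\top D/n=E_tJ_t-E_{t-1}J_{t-1}+o_p(1).$$
Also $\|P_{\mathcal V}D\|=o_p(\sqrt n)$ by (S6), and $\|G\|=O_p(\sqrt n)$. It follows that
$$\Xi:=N_t-N_{t-1}=(I-P_{\mathcal U})G^\top(I-P_{\mathcal V})D/n+o_p(1).$$
Since $D^\top D/n\to\Delta J_t$, Gaussian conditioning gives $\Xi^\top\Xi\to\gamma\Delta J_t$. Also $\mathcal U^\top\Xi\to0$. By (S7), $\Theta,N_0,\dots,N_{t-1}$ are fixed linear combinations of the columns of $\mathcal U$. This proves $(b_t)$.

*Proof of $(a_{t+1})$.* Reveal $G^\top\Phi_t$ and append $\Phi_t$ to $\mathcal V$. For $r\le t$,
$$\Phi_r^\top G\Xi/n=(N_r+E_rJ_r)^\top\Xi\to\gamma\Delta J_t\,1(r=t).$$
This is also the limit of $\gamma\Phi_r^\top D/n$, so $P_{\mathcal V}G\Xi=\gamma D+o_p(\sqrt n)$. Gaussian conditioning now gives
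$$G\Xi=\gamma D+\Gamma_t+o_p(\sqrt n),$$
where $\Gamma_t$ has independent $N(0,\gamma\Delta J_t)$ rows and is independent of the history. Summing over the steps yields $GN_t=\gamma\Phi_t+\sum_{r\le t}\Gamma_r+o_p(\sqrt n)$. By (S7) and (4),
$$\Omega_{t+1}=W\beta^\top+\Big(G\Theta J_t+\sum_{r\le t}\Gamma_r\Big)R_{t+1}/\gamma+o_p(\sqrt n).$$
The law of large numbers proves $(a_{t+1})$. ∎

### B.3 Estimating the link

**Lemma 4.** *For $t\le T$, $\|\hat\Phi_t-\Phi_t\|=o_p(\sqrt n)$ and $\hat J_t\to J_t$ in probability.*

*Proof.* The set $\mathcal F_\kappa$ is compact and metrizable in the weak-* topology of $L^\infty$. If $F^n\to F$ in this topology and $R^n\to R\succ0$, then $F^n_{R^n}$ and its derivatives converge locally uniformly to those of $F_R$. These derivatives are bounded uniformly in $F$ and locally uniformly in $R\succ0$.

By Lemmas 2 and 3, the initial criterion therefore converges in probability, uniformly in $(\tilde\beta,F)$, to a constant plus
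$$E\sum_l\{F_{I/\kappa}(l\mid\tilde\beta h)-f_\Sigma(l\mid\beta h)\}^2.$$
This expression vanishes at $(\beta,f_{\Sigma-I/\kappa})$. At any zero, analyticity gives $F_{I/\kappa}(\cdot\mid\tilde\beta h)=f_\Sigma(\cdot\mid\beta h)$ for all $h\in\mathbb R^q$. Taking $h=(z,0)$ shows that $F_{I/\kappa}=f_\Sigma$. Then $f_\Sigma$ is constant along each column of $\tilde\beta-\beta$, so $\tilde\beta=\beta$ by (S4).

Compactness now gives $\hat\beta\to\beta$ and locally uniform convergence of the fitted score, in probability. The fitted scores are uniformly bounded and Lipschitz, and the empirical law of the $w_i$ is tight. This proves the lemma for $t=0$.

Suppose $T\ge1$ and the claim holds at $t$. By (S6), $\|P_W\Phi_t\|=o_p(\sqrt n)$. Lemma 2 then gives $\hat G^\top\hat\Phi_t/n=G^\top\Phi_t/n+o_p(1)$. At $t=0$, the Gram matrix of this quantity tends to $J_0\Sigma J_0+\gamma J_0$ by $(b_0)$. Thus $\hat\Sigma\to\Sigma$. Inductively, $\hat R_{t+1}\to R_{t+1}$ and $\hat M_{t+1}-M_{t+1}=o_p(1)$.

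The rows of $GM_{t+1}$ converge to $m_{t+1}+R_{t+1}\phi_t$, which is uncorrelated with $h$. Hence $\|P_WGM_{t+1}\|=o_p(\sqrt n)$, and Lemma 2 gives $\|\hat\Omega_{t+1}-\Omega_{t+1}\|=o_p(\sqrt n)$. Finally, $\omega_{t+1}$ has a density, and $l$ has conditional law $f_{R_{t+1}}(\cdot\mid\omega_{t+1})$. The same compactness argument therefore applies to the refitted link and proves the claim at $t+1$. ∎

### B.4 Asymptotic normality

Write $x^{(j)}=Hb_j+u^{(j)}$. Lemmas 2 and 4 and (S6) give $(I-\hat P)\hat\Phi_T=\Phi_T+o_p(\sqrt n)$. Since $(I-\hat P)W=o_p(1)$,
$$n^{-1/2}\hat\Phi_T^\top(I-\hat P)H=-\sqrt{n/p}\ \,n^{-1}\Phi_T^\top\{\sqrt p(W-H)\}+o_p(1)=o_p(1).$$
The last step uses $E\phi_T\eta^\top=0$. Because $\alpha_j=0$, the vector $u^{(j)}$ is independent of $(H,X,\tilde y)$. Consequently
$$n^{-1/2}\hat\Phi_T^\top r=n^{-1/2}\Phi_T^\top u^{(j)}+o_p(1),\qquad\hat\lambda_j/\lambda_j\xrightarrow{p}1.\tag{S8}$$

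Now let $\sqrt n\alpha_j$ be bounded. Pass to a subsequence on which $\sqrt n\alpha_j\to\theta$, $\lambda_j\to\lambda$ and $b_j$ converges. Setting $\alpha_j$ to zero preserves (C4) and (C5), so the preceding results hold under this null sequence.

The finite-valued link is continuously differentiable and bounded below, with bounded gradient. Under the null sequence, the log likelihood ratio therefore equals
$$n^{-1/2}\sum_i(b_j^\top h_i+u_{ij})\,\theta^\top s_0(\tilde y_i,z_i)-v/2+o_p(1),$$
where $z_i$ is the null index and $v$ is the limiting variance of the sum.

Condition on $(H,X,\tilde y)$. The part of this sum involving $u_{ij}$ and the sum in (S8) have bounded weights. By Lindeberg's theorem and Lemma 3, they are jointly asymptotically normal with a deterministic covariance. Their cross-covariance tends to $\lambda J_T\theta$, by (S6). The part involving $h_i$ is fixed by the conditioning and is itself asymptotically normal, so it is asymptotically independent of both.

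Le Cam's third lemma gives $n^{-1/2}\hat\Phi_T^\top r\to N(\lambda J_T\theta,\lambda J_T)$ under the original sequence. Contiguity preserves the consistency of $\hat J_T$ and $\hat\lambda_j$. The resulting limit of $\sqrt{n\lambda_j}(\hat\alpha_j-\alpha_j)$ is $N(0,J_T^{-1})$ on every such subsequence. ∎

## C. Proof of Theorem 2

We bound the minimax risk below by Bayes risks. An estimate of $\sqrt{n\lambda_j}\,a^\top\alpha_j$ may be truncated at $\pm\tau\|a\|$ without increasing its risk on $\mathcal A_n(\tau)$.

Under each prior below, $\alpha^\top B=\beta$, $\alpha^\top\Lambda\alpha=\Sigma+O_p(n^{-1/2})$ and $\max_k\|\alpha_k\|=O_p(\delta_n)$. Moreover, $\sqrt n\alpha_j$ has uniformly sub-Gaussian tails. The contribution to the Bayes risk from outside $\mathcal A_n(\tau)$ thus vanishes as $n\to\infty$ and then $\tau\to\infty$.

### C.1 The case $\gamma=\infty$

Form $L,Q,w_i,g_i$ from the covariates other than $j$, as in Section B.1. Let $\Theta$ have independent $N(0,\Sigma/p)$ rows. Independently, let $\theta$ have a smooth density supported in $\{\|\theta\|\le\tau\}$, with Fisher information at most $C\tau^{-2}I$. Set
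$$\alpha_j=\theta/\sqrt{n\lambda_j},\qquad\alpha_{-j}=L(\beta^\top-b_j\alpha_j^\top)+\Lambda^{-1/2}Q\Theta .$$
The index is $\beta w_i+\Theta^\top g_i+\theta v_i/\sqrt n$, where $v_i=(x_{ij}-b_j^\top w_i)/\sqrt{\lambda_j}$. Note that $v_i-u_{ij}/\sqrt{\lambda_j}\to0$ in $L^2$.

Since $n/p\to0$, sub-Gaussian covariance concentration[17] gives $\|U\Lambda^{-1}U^\top/p-I_n\|=o_p(1)$. Also $E\|U\Lambda^{-1/2}(I-Q)\|_F^2=nq$. Thus, for some $\epsilon_n\to0$, we have $\|GG^\top/p-I_n\|\le\epsilon_n$ with probability tending to one.

Condition on a design in this event. The Gaussian matrix $G\Theta$ can be written as a sum $Z+Z'$ of independent centered Gaussian matrices. Here $Z$ has independent $N(0,(1-\epsilon_n)\Sigma)$ rows, and each row of $Z'$ has covariance at most $2\epsilon_n\Sigma$. Reveal $Z'$, which cannot increase the Bayes risk. The responses are now independent given $\theta$, with Fisher information
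$$n^{-1}\sum_iv_i^2\,\iota_{(1-\epsilon_n)\Sigma}(\beta w_i+Z_i'+\theta v_i/\sqrt n).$$
Its prior average tends in probability to $\mathcal I(\Sigma)$, because $\iota$ is bounded and continuous.

The van Trees inequality[20] bounds the Bayes error matrix below by the inverse of the sum of this average and the prior information. Apply it conditionally on the design and $Z'$. The lower limit of the Bayes risk is at least $a^\top\{\mathcal I(\Sigma)+C\tau^{-2}I\}^{-1}a$. Let $\tau\to\infty$.

### C.2 The case $\gamma<\infty$

We show that every limit of the posterior uncertainty satisfies a fixed-point equation. The proof uses the cavity method[21], Gaussian side information[22] and the two-copy argument for random projections[23].

**Step 1: the prior.** Now form $L,Q,w_i$ from all $p$ covariates. Let $V$ be an orthonormal basis of the range of $Q$, whose first column is the normalized $j$th column of $Q$. Set
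$$\alpha=L\beta^\top+\Lambda^{-1/2}V\Theta,\qquad g_i=V^\top\Lambda^{-1/2}x_i .$$
Then $g_i\sim N(0,I_{p-q})$ is independent of $w_i$, the pair $(w_i,g_i)$ determines $x_i$, and the index is $z_i=\beta w_i+\Theta^\top g_i$. If $\theta$ is the first row of $\Theta$, then $\sqrt{\lambda_j}\alpha_j=\{1+O(1/p)\}\theta+O(1/p)$. It suffices to bound the Bayes risk for $\sqrt n\theta$.

Fix a small $\epsilon>0$. Block 2 consists of the first $p_2=\lfloor\epsilon n\rfloor$ rows of $\Theta$, and block 1 of the other $p_1$ rows. Put
$$\Sigma_2=\sqrt\epsilon\,\Sigma,\qquad\Sigma_1=\Sigma-\Sigma_2,\qquad\gamma_b=\lim p_b/n .$$
Give the rows independent priors, equal to $N(0,\Sigma_b/p_b)$ in block $b$. A subscript $b$ denotes restriction to that block.

**Step 2: additional observations.** Suppose we observe $N$ subjects and also $Y=t\Theta+\sqrt t\,Z$, where $Z$ has independent standard normal entries. Let $\mathcal C(N,t)$ be the posterior covariance of $\mathrm{vec}\,\Theta$, and put $\mathrm{mse}(N,t)=E\,\mathrm{tr}\,\mathcal C(N,t)\le\mathrm{tr}\,\Sigma$. The Gaussian channel identity[22] states that $-\partial_t\mathrm{mse}=E\|\mathcal C\|_F^2$.

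Sum the nonnegative quantity
$$E\|\mathcal C(N-1,t)\|_F^2+\mathrm{mse}(N-1,t)-\mathrm{mse}(N,t)$$
over $n<N\le n+\sqrt n$, and integrate over $0<t<\sqrt n$. The total is at most $2\sqrt n\,\mathrm{tr}\,\Sigma$. Hence we can choose $(N,t)$ in this range so that the quantity tends to zero.

Let $\mathcal D$ consist of $Y$ and the first $N-1$ subjects, and let $\mathcal D^+$ also include subject $N$. Denote the two posterior means by $M$ and $M^+$, and put $\mathcal C=\mathcal C(N-1,t)$. Then
$$E\|\mathcal C\|_F^2\to0,\qquad E\|M^+-M\|_F^2\to0.\tag{S9}$$
Since $\mathcal D$ contains the original data, it suffices to bound the Bayes risk given $\mathcal D$.

**Step 3: the predictive distribution.** Let $\Delta=\Theta-M$, and let $\tilde\Delta$ be a conditionally independent copy given $\mathcal D$. The entries of $M_b^\top\Delta_b$ have conditional second moments at most $\|M\|_F^2\|\mathcal C\|_F$. Those of $\Delta_b^\top\tilde\Delta_b$ have conditional second moments at most $\|\mathcal C\|_F^2$. Put $\hat\rho_b=\Sigma_b-M_b^\top M_b$. Since $\Theta_b^\top\Theta_b\to\Sigma_b$, (S9) gives
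$$\Delta_b^\top\Delta_b=\hat\rho_b+o_p(1),\qquad\Delta_b^\top\tilde\Delta_b=o_p(1),\qquad M_b^\top\Theta_b=\Sigma_b-\hat\rho_b+o_p(1).\tag{S10}$$
All these matrices have bounded moments of every order. Start from a subsequence attaining the lower limit of the Bayes risk. Pass to a further one on which $(\hat\rho_1,\hat\rho_2)$ converges in law to a possibly random pair $(\rho_1,\rho_2)$. Then $0\preceq\rho_b\preceq\Sigma_b$. Write $\rho=\rho_1+\rho_2$.

Let $(w,g)$ belong to subject $N$, and set $\omega=\beta w+M^\top g$ and $e_b=\Delta_b^\top g_b$. Let $\mu$ be the conditional law of $(e_1,e_2)$ given $(\mathcal D,w,g)$. Given $(\mathcal D,\Delta,\tilde\Delta)$, the vector $(e_1,e_2,\tilde e_1,\tilde e_2)$ is centered normal. By (S10), its covariance is $\mathrm{diag}(\hat\rho_1,\hat\rho_2,\hat\rho_1,\hat\rho_2)+o_p(1)$.

For any bounded Lipschitz $\chi$, this determines the first two conditional moments of $\int\chi\,d\mu$ given $\mathcal D$, up to $o_p(1)$. The conditional mean is asymptotically the corresponding normal integral, and the conditional variance tends to zero. Therefore $\mu$ converges, jointly with $(\hat\rho_1,\hat\rho_2,\omega)$, to $N(0,\rho_1)\otimes N(0,\rho_2)$. Given $(\rho_1,\rho_2)$, the limit of $\omega$ has law $\beta h+N(0,\Sigma-\rho)$. The fourth moments of $\mu$ are bounded in expectation.

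**Step 4: the fixed-point equation.** The gradient of the log posterior density has posterior mean zero. This follows from translation invariance of Lebesgue measure by differentiating in $L^1$, as (C3) permits. With $\hat s_i=E\{s_0(y_i,z_i)\mid\mathcal D^+\}$, the identity reads
$$p_b\Sigma_b^{-1}M_b^{+\top}=\sum_{i\le N}\hat s_ig_{i,b}^\top+(Y_b-tM_b^+)^\top .$$
Multiply on the right by $\Theta_b/N$. The last term becomes $O\{(t+\sqrt t)/N\}=o(1)$ in $L^1$.

Multiply also by a bounded Lipschitz function $\phi$ of $(\Sigma_b-M_b^{+\top}M_b^+)_{b=1,2}$, and take expectations. The subjects are exchangeable, so the average over $i$ may be replaced by its $N$th term. We may then replace $M^+$ by $M$, using (S9), the $L^2$ bound on $\hat s_N$ and the $L^4$ bound on $\Theta_b^\top g_b$. By (S10),
$$\gamma_b\Sigma_b^{-1}E\{\phi\,(\Sigma_b-\hat\rho_b)\}=E\{\phi\,\hat s_N(M_b^\top g_b+e_b)^\top\}+o(1),\qquad\phi=\phi(\hat\rho_1,\hat\rho_2).\tag{S11}$$

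Define the following functions of $y$, with $f$ and $\nabla f$ evaluated at $(y\mid\omega+e_1+e_2)$:
$$F=\int f\,d\mu,\qquad A=\int\nabla f\,d\mu,\qquad A_b^*=\int e_bf\,d\mu .$$
Given $(\mathcal D,w,g)$, the response $y_N$ has density $F$. Also $\hat s_N=A/F$ and $E(e_b\mid\mathcal D^+)=A_b^*/F$. Since $\int A\,d\nu=0$, the expectation on the right of (S11) equals $E\{\phi\int AA_b^{*\top}/F\,d\nu\}$.

The triple $(F,A,A_b^*)$ is continuous in $L^1(\nu)$ when $\omega$ converges and $\mu$ converges weakly with bounded fourth moments. Moreover,
$$\int\|A\|^2/F\,d\nu\le C,\qquad\int\|A_b^*\|^4/F^3\,d\nu\le\int\|e_b\|^4d\mu .$$
Thus (S1) applies. The integral $\int AA_b^{*\top}/F\,d\nu$ is bounded by $C(\int\|e_b\|^2d\mu)^{1/2}$, so it is uniformly integrable and we may pass to the limit in (S11).

In the limit, $F=f_\rho$ and $A=\nabla f_\rho$, and Gaussian integration by parts gives $A_b^*=\rho_b\nabla f_\rho$. Therefore
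$$E\{\phi\,\gamma_b\Sigma_b^{-1}(\Sigma_b-\rho_b)\}=E\{\phi\,\mathcal I(\rho)\rho_b\}.$$
Since $\phi$ is arbitrary, almost surely
$$\rho_b=\{\Sigma_b^{-1}+\mathcal I(\rho)/\gamma_b\}^{-1},\qquad b=1,2.\tag{S12}$$

**Step 5: the risk.** The rows in block 2 are exchangeable. By (S10) and (S12), the Bayes error matrix for $\sqrt n\theta$ is
$$\frac n{p_2}E\Delta_2^\top\Delta_2\ \to\ \frac{E\rho_2}{\epsilon}=E\{\sqrt\epsilon\,\Sigma^{-1}+\mathcal I(\rho)\}^{-1}.$$
Because $\mathcal I$ is bounded, (S12) also gives
$$\rho=\{\Sigma^{-1}+\mathcal I(\rho)/\gamma\}^{-1}+O(\sqrt\epsilon),$$
with a deterministic bound on the remainder. By compactness and continuity, $\rho$ lies within a deterministic $o(1)$ of the set of fixed points as $\epsilon\downarrow0$. Every fixed point dominates $R_-$, so $\mathcal I(\rho)\preceq\mathcal I(R_-)+o(1)I$. Letting $\epsilon\downarrow0$ completes the proof. ∎

## D. Proofs of Theorems 3 and 4

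**Proof of Theorem 3.** Proposition 1 gives $R_-=R_+=R_*$ and $\mathcal I(R_*)\succ0$. Theorem 2 supplies the lower bound.

For the upper bound, truncate $\sqrt{n\lambda_j}\,a^\top\hat\alpha_j$ at $\pm\tau\|a\|$. On $\mathcal A_n(\tau)$, this bounds the loss and does not increase it. Every sequence in $\mathcal A_n(\tau)$ satisfies the conditions of Theorem 1, with the same $J_{\kappa,T}$. Applying that theorem to a sequence that nearly maximizes the risk gives
$$\limsup_n\mathcal R_n(\tau)\le a^\top J_{\kappa,T}^{-1}a .$$
Let $\kappa\to\infty$ and then $T\to\infty$, keeping $T=0$ if $\gamma=\infty$. ∎

**Proof of Theorem 4.** Let $t_p^2$ be the stated quantile, so that $t_p\asymp\sqrt{\log p}$. If $\alpha_j=0$, then $u^{(j)}$ is independent of $\hat P$ and $\Pi_j$. Hence $\|\Pi_ju^{(j)}\|^2/\lambda_j$ is stochastically dominated by $\chi^2_d$.

Lemma 2 and Gaussian concentration give, uniformly in the deleted coordinate,
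$$\|(I-\hat P)H\|\le\|(I-\hat P)W\|+\|UL\|=O_p(\delta_n+\sqrt{n/p})=o_p(1/t_p).$$
Chi-squared concentration then gives $\hat\lambda_j/\lambda_j-1=O_p(\delta_n)=o_p(t_p^{-2})$, uniformly over the null coordinates.

Thus, for some $\epsilon_n\to0$ and outside an event of vanishing probability, a false rejection of $j$ requires $\|\Pi_ju^{(j)}\|/\sqrt{\lambda_j}>t_p-\epsilon_n/t_p$. The chi-squared tail formula gives
$$P\{\chi_d^2>(t_p-\epsilon_n/t_p)^2\}=\{1+o(1)\}a_0/p .$$
A union bound finishes the proof. ∎
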